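# Almost Exact Regret Bounds for Bandits with Movement Costs in Every Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial bandit problem with movement costs, the $K$ arms are points of a metric space, and the learner pays for the distance it travels. For a general metric, the minimax regret has been known only up to polylogarithmic factors. We determine the minimax high-probability regret up to an absolute constant for every finite metric. For failure probability $\delta\le\min\{1/K,1/300\}$ and large horizon $T$, it is
$$\Theta\Big(\big(\Gamma\ln(1/\delta)\big)^{1/3}(T/\ln T)^{2/3}\Big),$$
where $\Gamma$ measures the round-trip length of the best reversible random walk on the space. When $\ln(1/\delta)\gg\ln K$, the leading constant lies between $5.75$ and $6.70$. For losses of small variance, the ratio of our upper and lower constants tends to one.

The covering complexity used in earlier work does not determine the regret. It is bounded for $K$ equally spaced points in the unit interval, whereas $\Gamma=\Theta(\ln^2K)$. Our lower bound hides the best arm in noise shaped by the square root of the counting matrix. Our algorithm matches it by combining a Hilbert-transform estimator with electrical flows.

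## 1 Introduction

Changing a decision is often costly, and large changes cost more than small ones. A seller who revises a price and an operator who reconfigures a machine both face this problem. Koren, Livni, and Mansour [KLM17a, KLM17b] modeled it as an adversarial multi-armed bandit in which moving from arm $x$ to arm $y$ costs $d(x,y)$, for a known metric $d$.

The uniform metric gives the classical problem of *switching costs*. Arora, Dekel, and Tewari [ADT12] obtained regret of order $T^{2/3}$ by batching. Following work of Cesa-Bianchi, Dekel, and Shamir [CDS13], Dekel, Ding, Koren, and Peres [DDKP14] proved a lower bound of $\Omega(K^{1/3}T^{2/3}/\log T)$. Recently, Gan [Gan26] showed that the minimax expected regret has order $K^{1/3}(T/\log(2+T/K))^{2/3}$ for $T\ge K$. For general metrics, [KLM17b] proved that the expected regret is $\widetilde\Theta(\max\{\mathcal C^{1/3}T^{2/3},\sqrt{KT}\})$, where $\mathcal C$ is a covering complexity.

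These results leave two questions open.

1. *Which parameter of the metric determines the regret?* The notation $\widetilde\Theta$ hides logarithms of both $K$ and $T$. On the line, which is the metric relevant to pricing, it hides the entire dependence of the $T^{2/3}$ term on $K$.
2. *What regret can be guaranteed with high probability?* For the uniform metric, Altschuler and Talwar [AT18] give the upper bound $O(K^{1/3}T^{2/3}\log^{2/3}(K/\delta)/\log^{1/3}K)$. We know of no matching lower bound, even for two arms.

We determine the high-probability regret for every metric when the horizon is large. The parameter that we identify also gives the expected regret up to a factor $O((\ln K)^{1/3})$.

### 1.1 Problem Statement and Our Contributions

Let $(\mathcal X,d)$ be a metric space with $K\ge2$ points, diameter $D$, and smallest nonzero distance $d_{\min}$. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T:\mathcal X\to[0,1]$. In round $t$, the learner plays $X_t$ and observes only $\ell_t(X_t)$. Its movement and regret are
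$$M=\sum_{t=2}^Td(X_{t-1},X_t),\qquad \mathsf{Reg}=M+\sum_{t=1}^T\ell_t(X_t)-\min_x\sum_{t=1}^T\ell_t(x).$$
Let $R_\delta(T)$ be the infimum of all $r$ for which some learner has $\Pr(\mathsf{Reg}>r)\le\delta$ on every loss sequence. For $\sigma\in(0,1/2]$, define $R_\delta(T;\sigma)$ in the same way, using only the sequences that satisfy
$$\frac1T\sum_{t=1}^T\max_x\big(\ell_t(x)-\tfrac12\big)^2\le\sigma^2.\tag{1}$$
Thus $R_\delta(T)=R_\delta(T;1/2)$. Let $\overline R(T)$ be the minimax expected regret.

**Asymptotic regime.** Throughout, $T\to\infty$ and $\sigma$ is fixed. The metric and $\delta$ may depend on $T$, provided that $K$, $D$, $1/d_{\min}$, and $\ln(1/\delta)$ are at most $T^{o(1)}$. This includes any fixed metric with $\delta=1/T$. The implied constants in our theorems are absolute.

#### 1.1.1 Main Result

A *network* $c$ assigns a conductance $c_{xy}\ge0$ to every unordered pair of points, so that the pairs with positive conductance form a connected graph. Write $\operatorname{Res}_c(x,y)$ for the effective resistance. For a probability vector $p$, put
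$$\operatorname{cost}(c)=\sum_{\{x,y\}}c_{xy}\,d(x,y),\qquad V(p,c)=\sum_{\{x,y\}}p_xp_y\operatorname{Res}_c(x,y),$$
and define
$$\Gamma(p)=\inf_c\ \operatorname{cost}(c)\,V(p,c),\qquad\Gamma=\sup_p\Gamma(p).$$
The random walk on $c$ travels an expected distance $2\operatorname{cost}(c)\operatorname{Res}_c(x,y)$ in going from $x$ to $y$ and back [CDRS93]. So $4\Gamma(p)$ is the best mean round-trip length that a reversible walk can achieve between two independent samples from $p$.

**Theorem 1.** *For every finite metric and every $\delta\le\min\{1/K,1/300\}$,*
$$R_\delta(T)=\Theta\Big(\big(\Gamma\ln(1/\delta)\big)^{1/3}(T/\ln T)^{2/3}\Big).$$
*If $\ln(1/\delta)/\ln K\to\infty$, then*
$$3\Big(\frac{9\pi}4\Big)^{1/3}-o(1)\le\frac{R_\delta(T)}{(\Gamma\ln(1/\delta))^{1/3}(T/\ln T)^{2/3}}\le3\Big(\frac{9\pi^2}8\Big)^{1/3}+o(1).$$

The two constants are about $5.76$ and $6.69$, and their ratio is $(\pi/2)^{1/3}<1.17$. Theorem 1 follows from Theorems 2 and 3.

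#### 1.1.2 Other Contributions

**Contribution 1: An algorithm for every metric.** We prove the following in Section 4.1.

**Theorem 2.** *For $\delta\in(0,1)$, let $\Psi=\sqrt{\ln K}+\sqrt{\ln(3/\delta)}$. Then*
$$R_\delta(T;\sigma)\le(3+o(1))\Big(\tfrac92\pi^2\sigma^2\,\Gamma\,\Psi^2\Big)^{1/3}(T/\ln T)^{2/3}.$$
*Moreover, $\overline R(T)=O\big((\Gamma\ln K)^{1/3}(T/\ln T)^{2/3}\big)$.*

**Contribution 2: A lower bound for every learner.** Let $\mathcal N$ be a standard normal variable. Put $\tilde\sigma=\sigma\Pr(|\mathcal N|\le1/(2\sigma))$ for $\sigma<1/2$, and $\tilde\sigma=1/\sqrt{2\pi}$ for $\sigma=1/2$. We prove the following in Section 4.2.

**Theorem 3.** *(a) If $\delta\le1/300$, then $R_\delta(T)=\Omega\big((\Gamma\ln(1/\delta))^{1/3}(T/\ln T)^{2/3}\big)$. Also, $\overline R(T)=\Omega\big(\Gamma^{1/3}(T/\ln T)^{2/3}\big)$.*

*(b) If $\ln(1/\delta)/\ln K\to\infty$, then*
$$R_\delta(T;\sigma)\ge(3-o(1))\Big(\tfrac92\pi^2\tilde\sigma^2\,\Gamma\ln(1/\delta)\Big)^{1/3}(T/\ln T)^{2/3}.$$

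In the setting of part (b), the bounds of Theorems 2 and 3 have asymptotic ratio $(\sigma/\tilde\sigma)^{2/3}$. This is below $1.01$ for $\sigma\le1/5$ and tends to $1$ as $\sigma\to0$. The numerical constant in Theorem 2 therefore cannot be lowered uniformly in $\sigma$, for any metric.

**Contribution 3: The covering complexity does not determine the regret.** Let $\mathcal C$ be the largest value of $r|S|$ over sets $S\subseteq\mathcal X$ with at least two points and pairwise distances at least $r$. For spaces of diameter one, this agrees up to constants with the complexity of [KLM17b].

**Theorem 4.** *(a) For the uniform metric, $\Gamma=(K-1)^2/(2K)$.*

*(b) For $\mathcal X=\{1/K,2/K,\dots,1\}\subset\mathbb R$, we have $\tau_K^2\le\Gamma\le2\tau_K^2$, where $\tau_K=(\ln K)/\pi+O(1)$.*

*(c) For every metric, $\mathcal C/8\le\Gamma\le2\,\mathcal C\,(\lceil\log_2K\rceil+1)^2$.*

The space in part (b) has $\mathcal C\le2$, as does a pair of points at distance one. By Theorems 2 and 3, its regret is nevertheless larger by a factor $\Omega((\ln K)^{2/3})$, both in expectation and with high probability.

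**Remark (what remains open).** For unrestricted losses, we do not close the factor $(\pi/2)^{1/3}$. For expected regret, we leave a factor $(\ln K)^{1/3}$, which Gan's theorem shows to be unnecessary for the uniform metric. We also do not treat the regime in which $K$ is polynomial in $T$.

### 1.2 Our Techniques

Both proofs treat a move from $x$ to $y$ as one noisy measurement of the difference between two mean losses, bought at price $d(x,y)$. When such measurements are combined by least squares, the variances are effective resistances. This is the origin of $\Gamma$. The main task is to determine the variance of one measurement from both sides.

**Upper bound.** We compare the losses before and after a randomly timed move, giving weight about $1/r$ to lag $r$. A trend shared by the two arms then passes through a truncated Hilbert transform. With $n$ lags, its variance is at most about $\pi^2\sigma^2/\ln^2n$, and we can afford $n=T^{1/3-o(1)}$.

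Three further steps are needed.

1. The measurements follow an Euler tour, so that each costs a single move.
2. Long visits to bad arms are too expensive. A star–mesh transform removes these arms from the network without raising its cost or its resistances.
3. Large local differences between arms add variance. We pay for it by occasionally running Exp3 on a short interval, which profits from those same differences.

Extra weight near switching times, and short corrective detours, already appear in Gan's algorithm for the uniform metric [Gan26]. Our weight update contains a variance bonus, as in Exp3.P [ACFS02].

**Lower bound.** As in [CDS13, DDKP14], all arms share a Gaussian process and differ by small offsets. We replace the binary-tree process of [DDKP14] by the square root of the counting matrix. Fichtenberger, Henzinger, and Upadhyay [FHU23] and Henzinger, Upadhyay, and Upadhyay [HUU23] showed that this factorization has almost optimal constants for private continual counting.

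We bound the information that this noise reveals by a sum of squared increments with nonnegative weights. The triangle inequality then bounds that sum by the distance travelled, for every trajectory. The offsets are the electrical potentials of an optimal network.

**Outline of the paper.** Section 2 collects preliminaries. Section 3 gives the properties of $\Gamma$ that we need. Section 4 proves Theorems 2 and 3, and Section 5 proves Theorem 4.

## 2 Notations and Preliminaries

We write $e_x$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm, and $A^+$ for the pseudoinverse. For a function $f$, put $\operatorname{osc}f=\max f-\min f$.

### 2.1 Electrical Networks

The Laplacian of $c$ is $L_c=\sum_{\{x,y\}}c_{xy}(e_x-e_y)(e_x-e_y)^\top$, and $\operatorname{Res}_c(x,y)=(e_x-e_y)^\top L_c^+(e_x-e_y)$. Expanding gives
$$V(p,c)=\sum_xp_x(e_x-p)^\top L_c^+(e_x-p)=\sum_xp_x(L_c^+)_{xx}-p^\top L_c^+p.\tag{2}$$

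We use two standard facts [LP16]. First, increasing conductances does not increase any resistance. Second, the *star–mesh transform* deletes a vertex $v$ and adds $c_{vx}c_{vy}/\sum_zc_{vz}$ to each remaining $c_{xy}$. It preserves all resistances between the remaining vertices.

### 2.2 The Counting Matrix and the Hilbert Kernel

Let $\varrho_k=\binom{2k}k4^{-k}$ be the coefficients of $(1-z)^{-1/2}$. Let $F$ be the $B\times B$ lower-triangular matrix with $F_{ij}=\varrho_{i-j}$. Then $F^2$ is the lower-triangular all-ones matrix, or *counting matrix* [FHU23, HUU23]. Put
$$\Lambda=\frac{\ln B+5}\pi,\qquad\omega_k=\frac4{\pi(4k^2-1)}\quad(k\ge1).$$

**Lemma 5.** *Every row of $F$ has squared norm at most $\Lambda$, and $\sum_k\omega_k\min\{k,B\}\le\Lambda$. If $h\in\mathbb R^B$ is extended by zero to $\mathbb Z$, then*
$$\|F^{-1}h\|^2\le\sum_{k\ge1}\omega_k\sum_{t\in\mathbb Z}(h_t-h_{t-k})^2.$$

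*Proof.* Wallis' inequality gives $\varrho_k^2\le1/(\pi k)$ for $k\ge1$. So a squared row norm is at most $1+(1+\ln B)/\pi\le\Lambda$.

The tails of $\omega$ telescope to $\sum_{k\ge r}\omega_k=2/(\pi(2r-1))$. Summing over $r\le B$ gives $\sum_k\omega_k\min\{k,B\}\le(2+\ln(2B-1))/\pi\le\Lambda$.

Finally, $F^{-1}h$ consists of $B$ coefficients of $(1-z)^{1/2}\hat h(z)$, where $\hat h(z)=\sum_th_tz^t$. Parseval's identity gives
$$\|F^{-1}h\|^2\le\frac1{2\pi}\int_0^{2\pi}|1-e^{iu}|\,|\hat h(e^{iu})|^2\,du.$$
The Fourier series of $|\sin|$ says that $|1-e^{iu}|=\sum_k\omega_k|1-e^{iku}|^2$. Substitute this and apply Parseval's identity again. ∎

For $n\ge2$, define
$$\lambda=\frac1\pi\sum_{r=1}^n\Big(\frac1r-\frac1n\Big)=\frac{\ln n}\pi+O(1),\qquad w_r=\frac1{\pi\lambda}\Big(\frac1r-\frac1n\Big)\quad(1\le r\le n).$$
The weights $w_r$ are nonnegative and sum to one. The sum $\sum_{r\le n}(1-r/n)\sin(ru)/r$ is a Fejér mean of the sawtooth function $(\pi-u)/2$ on $(0,2\pi)$, so its absolute value is at most $\pi/2$. Hence
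$$\Big|2\sum_{r=1}^nw_r\sin(ru)\Big|\le\frac1\lambda\quad\text{for all }u.\tag{3}$$

### 2.3 Online Learning

Over $j$ rounds of oblivious losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2jK\ln K}$, not counting movement [BC12, Theorem 3.1].

Write $\mathbb E_k$ for expectation given the history before step $k$. Let $(Q_k)$ be a finite adapted sequence with $\mu Q_k\le1$, where $\mu>0$. Then, with probability at least $1-\delta'$,
$$\sum_kQ_k\le\sum_k\mathbb E_k[Q_k+\mu Q_k^2]+\frac{\ln(1/\delta')}\mu.\tag{4}$$
This follows from $e^z\le1+z+z^2$ for $z\le1$, and Markov's inequality for the resulting supermartingale.

**Lemma 6.** *Let $\eta,\gamma>0$ and $0<\theta\le1/8$. Put $q_1\equiv1$, $p_k=q_k/\sum_xq_k(x)$, and*
$$q_{k+1}(x)=q_k(x)\big(1-\gamma Z_k(x)\big)^{-\eta/\gamma}.$$
*Suppose that $\langle p_k,Z_k\rangle=0$ and $(\eta+\gamma)|Z_k(x)|\le\theta$ always hold. Then, for each fixed $x$, with probability at least $1-2\delta'$,*
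$$\sum_{k=1}^N\mathbb E_kZ_k(x)\le\frac{\ln K}\eta+\frac{(1+\theta)\ln(1/\delta')}\gamma+e^{5\theta}\,\frac{\eta+\gamma}2\sum_{k=1}^N\mathbb E_k\langle p_k,Z_k^2\rangle.$$

*Proof.* The products $\prod_k(1-\gamma Z_k(x))e^{\gamma\mathbb E_kZ_k(x)}$ form a nonnegative supermartingale. So, with probability at least $1-\delta'$,
$$\sum_k\mathbb E_kZ_k(x)\le\frac{\ln(1/\delta')}\gamma+\frac{\ln q_{N+1}(x)}\eta.$$
For $(\eta+\gamma)|z|\le\theta$, the second derivative of $(1-\gamma z)^{-\eta/\gamma}$ is at most $\eta(\eta+\gamma)e^{4\theta}$. Taylor's theorem and $\langle p_k,Z_k\rangle=0$ give
$$\ln q_{N+1}(x)\le\ln\sum_yq_{N+1}(y)\le\ln K+e^{4\theta}\,\frac{\eta(\eta+\gamma)}2\sum_k\langle p_k,Z_k^2\rangle.$$
Apply (4) with $Q_k=\langle p_k,Z_k^2\rangle$ and $\mu=(\eta+\gamma)^2/\theta$, so that $\mu Q_k\le\theta$. The claim follows because $e^{4\theta}/2\le1$. ∎

## 3 Primal and Dual Descriptions of $\Gamma$

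Minimizing $V(p,c)$ at fixed cost is an optimal design problem [Puk06, GBS08]. The triangle inequality shows that points outside the support of $p$ are never needed.

**Lemma 7.** *If $p$ has support $S$ with $|S|\ge2$, then $\operatorname{cost}(c)V(p,c)$ attains its minimum over networks on $S$, and this minimum is at most $\Gamma(p)$. Moreover, $D/4\le\Gamma\le KD/2$.*

*Proof.* Delete a vertex $v\notin S$ by a star–mesh transform. The added conductances cost at most
$$\sum_{\{x,y\}}\frac{c_{vx}c_{vy}}{\sum_zc_{vz}}\big(d(v,x)+d(v,y)\big)\le\sum_xc_{vx}d(v,x),$$
which is the cost removed. Repeating this gives a network on $S$ with the same $V$ and no larger cost.

The product is unchanged by scaling $c$, so we may fix the cost to be one. The nonnegative conductances of cost one form a compact set. On this set, $V$ is continuous at connected graphs. It tends to infinity near disconnected ones, because the conductance of some cut tends to zero. So the minimum is attained.

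Taking $p$ uniform on two points at distance $D$ gives $\Gamma\ge D/4$. The complete graph with unit conductances has cost at most $K^2D/2$ and $V\le1/K$, which gives the upper bound. ∎

The optimality conditions supply the adversary's offsets.

**Lemma 8.** *For $\theta\in(0,1)$ and $x_0\in\mathcal X$, there are a distribution $p\ge\theta/K$ and functions $(f_i)_{i\in\mathcal X}$ with $f_i(x_0)=0$ such that, for all $x,y$,*
$$\sum_ip_i\big(f_i(x)-f_i(y)\big)^2\le d(x,y),\qquad\sum_ip_i\big(\max f_i-f_i(x)\big)\ge(1-\theta)^2\sqrt\Gamma.\tag{5}$$

*Proof.* Choose $p'$ with $\Gamma(p')\ge(1-\theta)^2\Gamma$, and put $p_x=(1-\theta)p'_x+\theta/K$. Then $\Gamma(p)\ge(1-\theta)^4\Gamma$. Let $c$ be a minimizer for $p$ with cost one, and let $u_i=L_c^+(e_i-p)$.

Increasing $c_{xy}$ cannot decrease $\operatorname{cost}(c)V(p,c)$. Differentiating (2) therefore gives
$$d(x,y)\,\Gamma(p)-\sum_ip_i\big(u_i(x)-u_i(y)\big)^2\ge0.$$
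Also, $\sum_ip_iu_i=0$, so (2) gives $\sum_ip_i(u_i(i)-u_i(x))=\Gamma(p)$ for every $x$. Take $f_i=(u_i-u_i(x_0))/\sqrt{\Gamma(p)}$. ∎

## 4 Proof of the Bounds on the Regret

### 4.1 Proof of the Upper Bound

Fix $\beta\in(0,1/100)$ and set
$$m=T^\beta,\quad\kappa=T^{-2\beta},\quad b=\lceil T^{5\beta}\rceil,\quad n=\lceil T^{1/3-19\beta}\rceil,\quad s=n\lceil T^\beta\rceil,\quad\theta=\frac1{\ln T}.$$
Take $\lambda$ and $w_r$ from Section 2.2. The planned total movement is
$$M_*=\Big(\frac{\sigma^2\Gamma\Psi^2T^2}{2\lambda^2}\Big)^{1/3}=T^{2/3+o(1)}.$$
Let $B$ be the smallest multiple of $b^3$ that is at least $mT/M_*$, and put
$$U=\frac{\sigma^2\Gamma T}{Bm\lambda^2},\qquad\eta=\sqrt{\frac{2\ln K}U},\qquad\gamma=\sqrt{\frac{2\ln(3/\delta)}U}.$$
Then
$$B=(1+o(1))\frac{mT}{M_*}=T^{1/3+\beta+o(1)},\qquad\eta,\gamma=T^{-1/3+\beta+o(1)}.\tag{6}$$
All estimates below hold for large $T$, uniformly over blocks, histories, and loss sequences.

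Divide time into $N=\lfloor T/B\rfloor$ blocks of length $B$. The learner does not move in the leftover rounds. Each block consists of $Q=B/b^3$ *cells* of $b^3$ rounds, indexed cyclically by $\mathbb Z_Q$. The learner maintains the weights of Lemma 6. In a block with current distribution $p$, it runs Algorithm 1, making all random choices independently.

> **Algorithm 1 (one block).**
>
> 1. *Design.* Let $S=\{x:p_x\ge\kappa\}$, and let $\bar p$ be $p$ conditioned on $S$. By Lemma 7, choose a network on $S$ with cost $m$ and $V(\bar p,c)\le\Gamma/m$. Round every conductance up to a positive even integer. Regard the result as a multigraph, with Laplacian $L$ and Euler tour $z_0,\dots,z_J$. If $|S|=1$, take $J=0$.
>
> 2. *Base schedule.* Lay out $J$ consecutive *slots*, each of $s+2n$ cells. In slot $j$, draw a cell $\tau_j$ uniformly from the middle $s$ cells. Assign $z_{j-1}$ to the cells before $\tau_j$, and $z_j$ to the rest of the slot. Let $o_x$ be the expected number of slot cells assigned to $x$, divided by $Q$. Assign all cells outside the slots to a single arm
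> $$X^\circ\sim\tilde p=\frac{p-o}{1-\sum_xo_x}.$$
> Mark two of these cells as the *survey cell* and the *local cell*. Rotate the whole schedule by a uniform element of $\mathbb Z_Q$.
>
> 3. *Play.* Follow the base schedule, with two exceptions.
>    - In the survey cell, choose a uniform injection from arms to rounds. Play each arm $x$ in its round, and record its loss $y(x)$.
>    - In the local cell, with probability $b^{-2}$, run a fresh copy of Exp3 on $b^2$ batches of $b$ rounds.
>
> 4. *Estimate.* Let $a_i(x)$ be the mean loss of $x$ in cell $i$. Using the rotated positions $\tau_j$, compute the observed quantities
> $$G_j=\sum_{r=1}^nw_r\big(a_{\tau_j+r}(z_j)-a_{\tau_j-r}(z_{j-1})\big).$$
> For $x\in S$, let $\varphi^x_j=(e_{z_j}-e_{z_{j-1}})^\top L^+(e_x-\bar p)$ and $Y(x)=\sum_j\varphi_j^xG_j$. For $x\notin S$, let $Y(x)=y(x)-\langle\bar p,y\rangle$.
>
> 5. *Update* the weights with $Z(x)=\langle p,Y\rangle-Y(x)$.

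We first check that the algorithm is well defined. The set $S$ is nonempty because $K\kappa<1$. The tour has length at most $m+K^2D$, and
$$J\le m/d_{\min}+K^2\le T^{\beta+o(1)}.$$
Thus $\sum_xo_x=J(s+2n)/Q\le T^{-3\beta+o(1)}\le\kappa/2$. Since $o$ is supported on $S$, the vector $\tilde p$ is a distribution, and
$$\tilde p_x\ge\kappa/2\quad(x\in S),\qquad\tilde p(\mathcal X\setminus S)\le2K\kappa.\tag{7}$$

The next two lemmas concern one block $k$, and their expectations are conditional on the earlier blocks. Let $\bar\ell$ be the block's mean loss vector. Let $\sigma_k^2$ be the block average of $\max_x(\ell_t(x)-1/2)^2$. Define the mean local spread
$$\Delta=\frac1Q\sum_{i\in\mathbb Z_Q}\Big(\max_{x\in S}a_i(x)-\min_{x\in S}a_i(x)\Big).$$

**Lemma 9.** *We have $\langle p,Z\rangle=0$, $(\eta+\gamma)|Z(x)|\le\theta$, and $\mathbb EZ(x)=\langle p,\bar\ell\rangle-\bar\ell(x)$. Moreover,*
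$$\mathbb E\langle p,Z^2\rangle\le(1+\theta)\frac{\Gamma\sigma_k^2}{m\lambda^2}+T^{o(1)}(\Delta+\kappa).$$

*Proof.* The first identity holds by definition. The rotation makes each $\tau_j$ uniform on $\mathbb Z_Q$, so $\mathbb EG_j=\bar\ell(z_j)-\bar\ell(z_{j-1})$. The tour uses every edge once. Hence, for $x\in S$,
$$\mathbb EY(x)=(\bar\ell|_S)^\top LL^+(e_x-\bar p)=\bar\ell(x)-\langle\bar p,\bar\ell\rangle.$$
The same formula holds outside $S$, since each survey round is uniform in the block. This gives the mean of $Z$.

Next, $\|\varphi^x\|^2=(e_x-\bar p)^\top L^+(e_x-\bar p)$. Rounding up does not increase resistances, so (2) gives
$$\sum_{x\in S}\bar p_x\|\varphi^x\|^2\le\Gamma/m.\tag{8}$$
Every pair has multiplicity at least two, so the nonzero eigenvalues of $L$ are at least $2|S|$. Thus $\|\varphi^x\|\le1$. Since $|G_j|\le1$, we get $|Z(x)|\le2(\sqrt J+1)$, and (6) gives the stated range bound.

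For the second moment, write $G_j=\xi_j+\zeta_j$, where
$$\xi_j=\sum_rw_r\big(a_{\tau_j+r}(z_{j-1})-a_{\tau_j-r}(z_{j-1})\big),\qquad\zeta_j=\sum_rw_r\big(a_{\tau_j+r}(z_j)-a_{\tau_j+r}(z_{j-1})\big).$$
Jensen's inequality gives $\mathbb E\zeta_j^2\le\Delta$. Apply Parseval's identity on $\mathbb Z_Q$ to the sequence $a_i(z_{j-1})-1/2$. Together with (3), this gives $\mathbb E\xi_j^2\le\sigma_k^2/\lambda^2$.

Conditional on the rotation, the $\xi_j$ are independent. Each conditional mean is an average over $s$ consecutive positions, which telescopes to at most $2n/s$ in absolute value. Therefore, for every fixed vector $\varphi$,
$$\mathbb E\Big(\sum_j\varphi_j\xi_j\Big)^2\le\|\varphi\|^2\Big(\frac{\sigma_k^2}{\lambda^2}+\frac{4Jn^2}{s^2}\Big),\qquad\mathbb E\Big(\sum_j\varphi_j\zeta_j\Big)^2\le\|\varphi\|^2J\Delta.$$
We also have
$$\langle p,Z^2\rangle\le\langle p,Y^2\rangle\le\sum_{x\in S}\bar p_xY(x)^2+K\kappa.$$
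Combine these bounds using (8) and $(u+v)^2\le(1+\theta)u^2+(1+1/\theta)v^2$. The result follows from $\Gamma J/m\le T^{o(1)}$ and $n^2/s^2\le\kappa$. ∎

Let $\mathcal E_k$ be the learner's loss plus movement in block $k$, minus $B\langle p,\bar\ell\rangle$. The movement includes the move into the block.

**Lemma 10.** *We have $|\mathcal E_k|\le2B$ and*
$$\mathbb E\mathcal E_k\le m+T^{o(1)}-\frac{b\kappa}2\Delta,\qquad\mathbb E\mathcal E_k^2\le T^{o(1)}B^2(\Delta+\kappa).$$

*Proof.* In the rotated base schedule, any given cell is assigned to $x$ with probability $o_x+(1-\sum_yo_y)\tilde p_x=p_x$. The expected loss of that schedule is therefore $B\langle p,\bar\ell\rangle$. Its movement is at most $m+K^2D+3D$. The survey adds at most $K$ to the loss and $2KD$ to the movement.

Suppose that Exp3 runs in cell $i$. It adds at most $(b^2+1)D$ to the movement. Its expected loss, minus the expected loss of $X^\circ$ in that cell, is at most
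$$b^2\sqrt{2K\ln K}-b^3\big(\langle\tilde p,a_i\rangle-\min_xa_i(x)\big).$$
By (7), the expression in parentheses is at least $(\kappa/2)(\max_Sa_i-\min_Sa_i)$. The cell $i$ is uniform, and the run occurs with probability $b^{-2}$. This proves the bound on the mean.

Let $\mathcal E'$ be the loss of the base schedule minus $B\langle p,\bar\ell\rangle$. Then $|\mathcal E'|\le B$ and $|\mathcal E_k-\mathcal E'|\le T^{15\beta+o(1)}$. If $X^\circ\in S$, every arm in the base schedule lies in $S$, and so $|\mathcal E'|\le B(\Delta+K\kappa)$. By (7),
$$\mathbb E(\mathcal E')^2\le B^2(\Delta+3K\kappa).$$
The remaining claims follow because $T^{30\beta+o(1)}\le B^2\kappa$. ∎

*Proof of Theorem 2.* Let $x^*$ be a best arm over all $T$ rounds. By Lemma 9,
$$\mathsf{Reg}\le B\sum_k\mathbb E_kZ_k(x^*)+\sum_k\mathcal E_k+B.$$
Apply Lemma 6 to the first sum. Apply (4) to the second with $\mu=\gamma/(\theta B)$, which is allowed because $\mu\mathcal E_k\le2\gamma/\theta\le1$.

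By (6), both $B(\eta+\gamma)$ and $\mu B^2$ are $T^{2\beta+o(1)}$. Lemmas 9 and 10 therefore bound the contribution of block $k$ by
$$m+T^{o(1)}+e^{6\theta}B\,\frac{\eta+\gamma}2\cdot\frac{\Gamma\sigma_k^2}{m\lambda^2}+\Big(T^{2\beta+o(1)}-\frac{b\kappa}2\Big)\Delta.$$
The last term is nonpositive, since $b\kappa\ge T^{3\beta}$. Also, $Nm\le M_*$, and (1) gives $\sum_k\sigma_k^2\le\sigma^2T/B$. Hence, for every $\delta'\in(0,1)$, with probability at least $1-3\delta'$,
$$\mathsf{Reg}\le(1+o(1))\Big[M_*+B\Big(\frac{\ln K}\eta+\frac{\ln(1/\delta')}\gamma+\frac{\eta+\gamma}2U\Big)\Big].\tag{9}$$
The $o(1)$ term does not depend on $\delta'$.

For $\delta'=\delta/3$, the bracket equals $M_*+B\sqrt{2U}\,\Psi=(3+o(1))M_*$. Substitute $\lambda=(1/3-19\beta+o(1))(\ln T)/\pi$. Since $\beta$ can be arbitrarily small, the first claim follows.

For the expected regret, tune the algorithm with $\sigma=1/2$ and $\delta=1/K$. Then $B/\gamma=O(M_*)$, and integrating the tail bound (9) gives $\mathbb E\,\mathsf{Reg}=O(M_*)$. ∎

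### 4.2 Proof of the Lower Bounds

Fix a learner and constants $a>0$ and $\theta\in(0,1/2]$. In this subsection, the block length is $B=\lceil T^{1/3+\theta}\rceil$. Take $F$ and $\Lambda$ from Section 2.2.

**The adversary.** Independently on each block, let $W=\Lambda^{-1/2}F\xi$, where $\xi$ is a standard Gaussian vector. Truncate the last block at time $T$. By Lemma 5, every $W_t$ has variance at most one. For an offset function $f:\mathcal X\to\mathbb R$, use the losses
$$\ell_t(x)=\psi\big(W_t-f(x)\big),\qquad\psi(y)=\min\Big\{1,\max\Big\{0,\frac12+\frac y{2a}\Big\}\Big\}.$$

Put $Y_t=W_t-f(X_t)$. The *transcript* consists of the learner's random seed and $Y_1,\dots,Y_T$, and we write $P_f$ for its law. The learner observes $\psi(Y_t)$. Thus $X_t$ is a function of the seed and $Y_1,\dots,Y_{t-1}$, and this function does not depend on $f$.

We use three functions of the transcript:
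$$\mathcal T=\{t:|Y_t|\le(1-\theta)a\},\qquad\operatorname{gap}(f)=\frac1{2a}\sum_{t\in\mathcal T}\big(\max f-f(X_t)\big),$$
$$I(f)=\Lambda\sum_{\text{blocks}}\big\|F^{-1}(f(X_t))_{t\in\text{block}}\big\|^2.$$
For the last block, $F$ is replaced by its leading principal submatrix.

A maximizer of $f$ is a best arm in every round, and $\psi$ is linear on $[-a,a]$. Consequently, if $\operatorname{osc}f\le\theta a$, then under $P_f$,
$$\mathsf{Reg}\ge M+\operatorname{gap}(f)\ge0.\tag{10}$$

Under $P_0$ we have $Y=W$. The blocks are independent, so $|\mathcal T|$ and $\sum_tY_t^2$ have variance $O(TB)=o(T^2)$. For each fixed $\epsilon>0$, Chebyshev's inequality shows that, with $P_0$-probability $1-o(1)$,
$$|\mathcal T|\ge\big(\Pr(|\mathcal N|\le(1-\theta)a)-\epsilon\big)T,\qquad\sum_tY_t^2\le(1+\epsilon)T.\tag{11}$$

**Lemma 11 (information requires movement).** *Let $p$ and $(f_i)$ be as in Lemma 8. For every transcript,*
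$$\sum_ip_iI(f_i)\le\Lambda^2M',\qquad\text{where }M'=M+2D\lceil T/B\rceil.$$

*Proof.* Consider a block with internal movement $M_{\rm block}$. Apply Lemma 5 to $h_t=f_i(X_t)$, and average over $i\sim p$.

Fix a lag $k$. By (5), a pair of times $t-k,t$ inside the block contributes at most $d(X_{t-k},X_t)$. Each move lies between at most $\min\{k,B\}$ such pairs. By the triangle inequality, these pairs contribute at most $\min\{k,B\}M_{\rm block}$ in total.

At most $2\min\{k,B\}$ pairs have exactly one time inside the block. Each contributes at most $D$, because $f_i(x_0)=0$. Now multiply by $\omega_k$, use Lemma 5 to sum over $k$, and sum over blocks. ∎

The next lemma is an adaptive form of a standard Rényi-divergence argument (compare [BS16]).

**Lemma 12 (change of measure).** *If $I(f)\le2\iota$ on an event $A$, then*
$$\sqrt{\ln(1/P_f(A))}\le\sqrt{\ln(1/P_0(A))}+\sqrt\iota.$$

*Proof.* On each block, put $\xi'=\Lambda^{1/2}F^{-1}Y$ and $v=\Lambda^{1/2}F^{-1}(f(X_t))_t$. Since $F^{-1}$ is lower triangular, $v_t$ is determined before $Y_t$ is observed. Given the past, $\xi'_t$ is normal with variance one. Its mean is $0$ under $P_0$ and $-v_t$ under $P_f$. Hence
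$$\rho:=\frac{dP_f}{dP_0}=\exp\big(-\langle v,\xi'\rangle-\|v\|^2/2\big),\qquad\|v\|^2=I(f).$$
For $u>0$, we have $\mathbb E_{P_0}\exp(u\langle v,\xi'\rangle-u^2\|v\|^2/2)=1$. It follows that $\mathbb E_{P_0}[1_A\rho^{-u}]\le e^{u(1+u)\iota}$. Hölder's inequality now gives $P_0(A)\le P_f(A)^{u/(1+u)}e^{u\iota}$, or equivalently,
$$\ln(1/P_f(A))\le(1+1/u)\ln(1/P_0(A))+(1+u)\iota.$$
Optimize over $u$. ∎

In both proofs below, we find an $f$ for which, with probability greater than $\delta$, the random loss sequence is admissible and the regret is large. Conditioning on $W$ then gives a fixed admissible sequence on which the learner fails with probability greater than $\delta$.

*Proof of Theorem 3(a).* Take $a=1$ and $\theta=1/2$. Define $r$ and $\varepsilon$ by
$$\varepsilon=\frac{13r}T,\qquad\frac{96\,\varepsilon^2\Lambda^2r}\Gamma=\frac{\ln(1/\delta)}4.$$
Then $r$ has the claimed order, and $\varepsilon=o(1)$.

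If $P_0(M>r)\ge1/4$, take $f=0$. Otherwise, let $G=\{M\le r,\ |\mathcal T|\ge T/3\}$. Since $\Pr(|\mathcal N|\le1/2)>0.38$, (11) gives $P_0(G)\ge2/3$.

On $G$ we have $M'\le2r$. Lemma 11 and (5) give
$$\sum_ip_i\,\mathbb E_{P_0}[1_GI(f_i)]\le2\Lambda^2r,\qquad\sum_ip_i(\operatorname{osc}f_i)^2\ge\Gamma/16.$$
So some $f_i$ can be rescaled to a function $f$ with $\operatorname{osc}f=\varepsilon$ and $\mathbb E_{P_0}[1_GI(f)]\le32\varepsilon^2\Lambda^2r/\Gamma$. By Markov's inequality,
$$P_0\big(G\cap\{I(f)\le\tfrac12\ln(1/\delta)\}\big)\ge\tfrac23-\tfrac16=\tfrac12.$$
On this event, $\operatorname{gap}(f)+\operatorname{gap}(-f)=\varepsilon|\mathcal T|/2>2r$. After replacing $f$ by $-f$ if necessary, there is a subevent $A$ with $P_0(A)\ge1/4$ on which $\operatorname{gap}(f)>r$. Since $\ln(1/\delta)>4\ln4$, Lemma 12 gives $P_f(A)>\delta$. By (10), the regret exceeds $r$ on $A$.

The regret against these adversaries is always nonnegative. Taking $\delta=1/300$ therefore also proves the bound on $\overline R(T)$. ∎

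*Proof of Theorem 3(b).* If $\sigma=1/2$, fix any $a>0$ and any $\theta<1/3$. If $\sigma<1/2$, fix $a>1/(2\sigma)$ and take $\theta<1/3$ small enough that $(1+\theta+\theta a)/(2a)\le\sigma$. Put
$$\nu=\frac{\Pr(|\mathcal N|\le(1-\theta)a)}{2a},\qquad H=(1-\theta)^3\nu T\sqrt\Gamma,$$
$$\Xi=\frac{(1-\theta)^2H\sqrt{2\ln(1/\delta)}}\Lambda,\qquad r=3(\Xi/2)^{2/3}.$$
Then $r=\min_{u>0}(u+\Xi/\sqrt u)$, so
$$(r-u)\sqrt u\le\Xi\quad\text{for all }u>0.\tag{12}$$
Also, $r=T^{2/3+o(1)}$, and hence $M'-M\le\theta r$ for large $T$.

Let $G_0$ be the event that $|\mathcal T|/(2a)\ge(1-\theta)\nu T$ and $\sum_tY_t^2\le(1+\theta)^2T$. By (11), $P_0(G_0)=1-o(1)$. If $\operatorname{osc}f\le\theta a$, then under $P_f$,
$$|\ell_t(x)-\tfrac12|\le(|Y_t|+\theta a)/(2a).$$
So the loss sequence satisfies (1) on $G_0$.

We show that regret greater than $(1-3\theta)r$ can be forced. If $P_0(M>(1-3\theta)r)\ge1/2$, take $f=0$. Otherwise, the event $G=G_0\cap\{M\le(1-3\theta)r\}$ has $P_0$-probability at least $1/3$.

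*Choosing an offset for each transcript.* Fix a transcript in $G$. By (5), Lemma 11, and the Cauchy–Schwarz inequality,
$$\sum_ip_i\operatorname{gap}(f_i)\ge H,\qquad\sum_ip_i\sqrt{I(f_i)}\le\Lambda\sqrt{M'}.$$
Hence some $i$ satisfies
$$\operatorname{gap}(f_i)\ge\theta H+(1-\theta)H\,\frac{\sqrt{I(f_i)}}{\Lambda\sqrt{M'}}.\tag{13}$$
Since $2\theta r\le r-M'\le r$, there is an integer power $\alpha$ of $1-\theta$ with
$$(1-\theta)(r-M')<\alpha\operatorname{gap}(f_i)\le r-M'.$$
For $f=\alpha f_i$, these inequalities, together with (12) and (13), give
$$M+\operatorname{gap}(f)>(1-2\theta)r,\qquad\sqrt{I(f)}\le\frac{\Lambda(r-M')\sqrt{M'}}{(1-\theta)H}\le(1-\theta)\sqrt{2\ln(1/\delta)}.\tag{14}$$

*Fixing the offset in advance.* Since $p_i\ge\theta/K$, (5) gives $\operatorname{osc}f_i\le\sqrt{KD/\theta}$. For the chosen index, therefore,
$$\theta H\le\operatorname{gap}(f_i)\le\frac T{2a}\sqrt{KD/\theta}.$$
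Because $\Gamma\ge D/4$, all possible values of $\alpha$ lie within a factor $O_{a,\theta}(\sqrt K)$ of each other. So only $O_{a,\theta}(K^2)$ pairs $(i,\alpha)$ occur. Each satisfies
$$\operatorname{osc}(\alpha f_i)\le\frac r{\theta H}\sqrt{KD/\theta}=T^{-1/3+o(1)}\le\theta a.$$

It follows that one fixed $f$ satisfies (14) on an event $A\subseteq G$ with $\ln(1/P_0(A))\le2\ln K+O_{a,\theta}(1)$. By Lemma 12 and the assumption $\ln(1/\delta)/\ln K\to\infty$,
$$\sqrt{\ln(1/P_f(A))}\le\sqrt{2\ln K+O_{a,\theta}(1)}+(1-\theta)\sqrt{\ln(1/\delta)}<\sqrt{\ln(1/\delta)}.$$
Thus $P_f(A)>\delta$, and (10) gives
$$R_\delta(T;\sigma)\ge(1-3\theta)r=3(1-3\theta)\Big(\frac{(1-\theta)^{10}\nu^2\,\Gamma\,T^2\ln(1/\delta)}{2\Lambda^2}\Big)^{1/3}.$$
Here $\Lambda=(1/3+\theta+o(1))(\ln T)/\pi$. After taking $T\to\infty$, let $\theta\to0$. Then let $a\to0$ if $\sigma=1/2$, and $a\downarrow1/(2\sigma)$ otherwise. In both cases $\nu\to\tilde\sigma$, which proves the theorem. ∎

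## 5 The Value of $\Gamma$ and the Covering Complexity

*Proof of Theorem 4.* For uniform $p$, equation (2) gives $V(p,c)=\operatorname{Tr}(L_c^+)/K$.

(a) In the uniform metric, $\operatorname{cost}(c)=\operatorname{Tr}(L_c)/2$. The lower bound follows from $\operatorname{Tr}(L_c)\operatorname{Tr}(L_c^+)\ge(K-1)^2$. For the upper bound, use the complete graph with unit conductances. Its cost is $K(K-1)/2$, its resistances are $2/K$, and $\sum_{\{x,y\}}p_xp_y\le(K-1)/(2K)$ for every $p$.

(b) Let $L_0$ be the Laplacian of the path with unit conductances. Its resistances are $Kd(x,y)$, so $\operatorname{cost}(c)=\operatorname{Tr}(L_cL_0^+)/K$. Its nonzero eigenvalues are $4\sin^2(\pi k/(2K))$ for $1\le k<K$. Put
$$\tau_K=\frac1K\operatorname{Tr}\big((L_0^+)^{1/2}\big)=\frac1K\sum_{k=1}^{K-1}\frac1{2\sin(\pi k/(2K))}=\frac{\ln K}\pi+O(1).$$
The Cauchy–Schwarz inequality, applied to $(L_c^+)^{1/2}$ and $L_c^{1/2}(L_0^+)^{1/2}$, gives
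$$K^2\tau_K^2\le\operatorname{Tr}(L_c^+)\operatorname{Tr}(L_cL_0^+).$$
Hence $\Gamma\ge\tau_K^2$. This is the trace-norm argument of [LM13, HUU23], applied to the counting matrix with centered columns.

For the upper bound, write $L_0=2(\mathrm{Id}-P)$, where $P$ is symmetric and stochastic. The binomial series gives
$$L_0^{1/2}=\sqrt2\sum_{k\ge1}(\varrho_{k-1}-\varrho_k)(\mathrm{Id}-P^k).$$
All coefficients are positive, so this is the Laplacian of a network $c$. Its cost is $\tau_K$. The unit eigenvectors of $L_0$ are cosine vectors whose squared entries are at most $2/K$. By (2), $V(p,c)\le\max_x(L_c^+)_{xx}\le2\tau_K$ for every $p$.

(c) Let $S$ have pairwise distances at least $r$, and let $p$ be uniform on $S$. Lemma 7 and the lower-bound argument in part (a) give $\Gamma\ge r(|S|-1)^2/(2|S|)\ge r|S|/8$.

For the upper bound, let $h=\lceil\log_2K\rceil$. For $0\le j\le h$, choose a maximal set $S_j$ with pairwise distances greater than $D2^{-j}$. Then $S_0$ is a single point. Put $S_{h+1}=\mathcal X$. For each $j\le h$, join every point of $S_{j+1}\setminus S_j$ to a nearest point of $S_j$ by a unit conductance.

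Level $j$ costs at most $D2^{-j}|S_{j+1}|\le2\mathcal C$. Here we use the definition of $\mathcal C$, together with $\mathcal C\ge2D$ when $j=h$ or $|S_{j+1}|=1$. Any two points are joined by a path of at most $2(h+1)$ edges, so $V(p,c)\le h+1$ for every $p$. Thus $\Gamma\le2\mathcal C(h+1)^2$. ∎
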